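\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Ortho}{Ortho}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\title{Clipped Orthogonalized Updates:\\ A Two-Step Proof of the OrScale Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OrScale multiplies each layer's orthogonalized gradient by a clipped scalar that may depend on the current sample. Lou and You prove that every such scalar gives an $O(1/\sqrt T)$ nuclear-norm rate up to a noise floor. We prove the same theorem, with the same hypotheses, stepsize and constants, from one chain of inequalities and one telescoping sum. The idea is to separate the sampled gradient from its noise \emph{before} bounding the scalar. This removes the auxiliary lemmas, the sign cases, the negative-part estimate and the appeal to von Neumann's trace inequality. A three-layer example shows that the noise coefficient in the unsquared bound is optimal within a factor of two. The other headline claim of Lou and You, a strict descent gain over Muon, is false as stated. We give a two-layer counterexample and an exact condition that replaces it.
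\end{abstract}

\section{Introduction}

Muon moves each weight matrix along the polar factor of a gradient estimate \citep{jordan}. OrScale \citep{louyou} rescales this step layer by layer, using a clipped trust ratio in the tradition of LARS and LAMB \citep{lars,lamb}. Its main convergence theorem \citep[Theorem~1]{louyou} assumes only that the multiplier lies in an interval $[r_{\min},r_{\max}]$. In particular, the multiplier may be chosen after the sample is seen.

That freedom is the one obstacle in the proof. A noisy polar factor can point uphill, and the multiplier can be largest exactly when it does. The original argument therefore bounds the expected descent of the unscaled step, bounds its uphill part separately, and joins the two estimates by a case distinction. Is it necessary to track the uphill steps at all?

It is not. The step is always aligned with the \emph{sampled} gradient, so in that inner product the multiplier can be replaced by $r_{\min}$. What remains is an inner product with the noise, for which only the length of the step matters. The same length bound also controls the curvature term.

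\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \textbf{A two-step proof at full strength.} We prove the convergence theorem with its original constants (Theorem~\ref{thm:rate}). The entire proof is Appendix~\ref{app:rate}.
\item \textbf{A nearly matching example.} The noise floor must grow linearly with $r_{\max}/r_{\min}$ (Proposition~\ref{prop:floor}).
\item \textbf{A corrected gain condition.} We disprove the gain bound of \citet[Theorem~3]{louyou} and determine exactly when a gain occurs (Propositions~\ref{prop:false} and~\ref{prop:gain}).
\end{itemize}
The proof of Theorem~\ref{thm:rate} uses none of the propositions.

\section{Background and positioning}

\textbf{Normalized and orthogonalized updates.}
Writing the true gradient as an estimate minus its error is standard. It underlies the analysis of normalized SGD by \citet{cutkosky} and of Muon-type methods by \citet[Lemma~D.1]{pethick} and \citet[Lemma~3.1]{nagashima}. The latter arguments return from the estimate to the true gradient by the triangle inequality, and so pay for the error twice. With clipped multipliers that route gives the noise coefficient $1+r_{\max}/r_{\min}$. The theorem here calls for $r_{\max}/r_{\min}$.

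\medskip\noindent\textbf{Sample-dependent scaling.}
\citet{fang} treat normalized steps with sample-dependent preconditioners in the Euclidean norm, again with a factor two on the error. \citet{dga} analyze a Muon variant with bounded adaptive scalings, assuming also bounded stochastic gradients. Describing a step only by its alignment and its length goes back to the angle condition for line-search methods \citep[Chapter~3]{nocedal}. \citet{dong} describe Newton--Schulz outputs in this way.

\medskip\noindent\textbf{Noise floors.}
\citet[Theorem~3]{yang} show that normalized SGD without momentum can stall at the noise level. Our example adds the dependence on the clipping interval. Its mechanism, a linear form that the updates preserve, is borrowed from the signSGD counterexamples of \citet{karimireddy}.

\medskip\noindent\textbf{Positioning relative to the original proof.}
The closest work is \citet[Appendices~A.1--A.2]{louyou}, the only earlier proof of this statement that we know. Its Lemma~2 already combines the gradient--noise split with Jensen's inequality for the unscaled step, and we take that use of Jensen from there. Our changes are to make the split with the multiplier attached and to estimate the noise in the Frobenius norm. Appendix~\ref{app:compare} lists what these changes remove.

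\section{Deriving the descent bound}

\textbf{Notation.}
The variable $W$ consists of $h$ blocks $W_\ell\in\mathbb R^{m_\ell\times n_\ell}$. Put $p_\ell=\min(m_\ell,n_\ell)$ and $P=\sum_\ell p_\ell$. We write $\langle A,B\rangle=\tr(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a compact singular value decomposition $A=U\Sigma V^\top$, the polar factor is $\Ortho(A)=UV^\top$, with $\Ortho(0)=0$.

\subsection{The update}

Fix $0<r_{\min}\le r_{\max}$ and a starting point $W_1$. Given minibatch gradients $G_{\ell,t}=\nabla_\ell f(W_t)+\xi_{\ell,t}$, the iteration is
\begin{equation}\label{eq:update}
W_{\ell,t+1}=W_{\ell,t}-\eta D_{\ell,t},\qquad
D_{\ell,t}=\hat r_{\ell,t}\Ortho(G_{\ell,t}),\qquad
\hat r_{\ell,t}\in[r_{\min},r_{\max}].
\end{equation}
The multipliers may depend arbitrarily on the past and on the current minibatch.

\subsection{Where to bound the multiplier}

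Drop the indices and let $Q=\Ortho(G)$. The first-order decrease per unit stepsize is
\[
\hat r\,\langle\nabla f,Q\rangle=\hat r\,\|G\|_*-\langle\xi,D\rangle .
\]
On the left, $\hat r$ multiplies a number of unknown sign, so bounding it there requires cases. On the right it multiplies a norm, and the remaining term is at most $\|\xi\|_F\|D\|_F$ in absolute value. We therefore work on the right.

\section{Convergence theory}

All proofs appear in Appendix~\ref{app:proofs}. Let $f$ be continuously differentiable and bounded below by $f^*$. We use the following hypotheses.

\smallskip\noindent\textbf{(A1) Layerwise smoothness.} There are constants $L_\ell>0$ such that, for all $W$ and $X$,
\[
f(W+X)\le f(W)+\sum_\ell\Big(\langle\nabla_\ell f(W),X_\ell\rangle+\frac{L_\ell}{2}\|X_\ell\|_F^2\Big).
\]

\noindent\textbf{(A2) Minibatch noise.} Given the past, $\xi_{\ell,t}$ has mean zero. Also $\E\|\xi_{\ell,t}\|_F^2\le\sigma_\ell^2/b$, where $b$ is the batch size.

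\smallskip
These are the hypotheses of \citet{louyou}, written out as their proof uses them. Unbiasedness belongs to their stochastic-gradient model and is used in their Lemma~2; the theorem fails without it (Remark~\ref{rem:bias}). Their (A3), a nuclear-norm noise bound, is not needed. Their (A4) sets momentum and weight decay to zero for this theorem, which gives \eqref{eq:update}. As in their proof, the polar factor is exact.

Stationarity is measured by $\Psi(W)=P^{-1/2}\sum_\ell\|\nabla_\ell f(W)\|_*$. Abbreviate
\[
\Delta=f(W_1)-f^*,\quad \Lambda=\sum_\ell L_\ell p_\ell,\quad \bar L_p=\frac{\Lambda}{P},\quad
S=\sum_\ell\frac{\sqrt{p_\ell}\,\sigma_\ell}{\sqrt b},\quad R=\frac{r_{\max}}{r_{\min}}.
\]

\begin{theorem}[Rate under arbitrary clipping; {\citealp[Theorem~1]{louyou}}]\label{thm:rate}
Assume (A1) and (A2). Run \eqref{eq:update} with $\eta=\sqrt{2\Delta/(r_{\max}^2T\Lambda)}$, and draw $a$ uniformly from $\{1,\dots,T\}$, independently of the run. Then
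\begin{equation}\label{eq:rate}
\E\,\Psi(W_a)\le R\bigg(\sqrt{\frac{2\Delta\bar L_p}{T}}+\frac{S}{\sqrt P}\bigg),
\end{equation}
and hence
\begin{equation}\label{eq:squared}
\big(\E\,\Psi(W_a)\big)^2\le
\frac{4r_{\max}^2\,\Delta\,\bar L_p}{r_{\min}^2\,T}
+\frac{2r_{\max}^2}{r_{\min}^2}\cdot\frac{\big(\sum_\ell\sqrt{p_\ell}\,\sigma_\ell\big)^2}{P\,b}.
\end{equation}
\end{theorem}

The noise coefficient $R$ in \eqref{eq:rate} cannot be replaced by anything below $(R+1)/2$. In particular, it is optimal when $R=1$.

\begin{proposition}[Necessity of the clipping ratio]\label{prop:floor}
For every clipping interval and every $0<c<(R+1)/2$, there are a three-layer problem satisfying (A1) and (A2) with $S>0$, and a multiplier rule, such that $\Psi(W_t)>cS/\sqrt P$ for every $t$, every stepsize and every sample path.
\end{proposition}

To compare OrScale with Muon, \citet{louyou} fix a nonstationary point and define
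\[
a_\ell=\|\nabla_\ell f\|_*,\quad \beta_\ell=L_\ell p_\ell,\quad
\Phi(\hat r)=\frac{(\sum_\ell\hat r_\ell a_\ell)^2}{\sum_\ell\beta_\ell\hat r_\ell^2},\quad
\kappa_{\mathrm{eff}}=\frac{\Phi(\hat r)}{\Phi(\mathbf 1)}.
\]
(They write $b_\ell$ for $\beta_\ell$.) With layers weighted equally, let $\nu_{\hat r}$ and $\nu_{\sqrt\beta}$ be the variance divided by the squared mean of $\hat r_\ell\sqrt{\beta_\ell}$ and of $\sqrt{\beta_\ell}$, respectively. Let $\rho$ be the correlation of $\hat r_\ell\sqrt{\beta_\ell}$ with $a_\ell/\sqrt{\beta_\ell}$. Their Theorem~3 asserts that $\nu_{\hat r}>0$ and $\rho>0$ imply
\begin{equation}\label{eq:claim}
\kappa_{\mathrm{eff}}\ge1+\rho^2\nu_{\hat r}\,\frac{1+\nu_{\sqrt\beta}}{1+\nu_{\sqrt\beta}/\rho^2}-\delta(\lambda)
\end{equation}
for OrScale's multipliers. Here $\lambda$ is the weight decay and $\delta(\lambda)=O(\lambda^2\|W\|_F^2/\|Q\|_F^2)$, so $\delta(0)=0$.

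\begin{proposition}[Failure of the gain bound]\label{prop:false}
There is a noiseless two-layer quadratic on which OrScale, without momentum or weight decay, has $\nu_{\hat r}=1/9$, $\rho=1$ and $\kappa_{\mathrm{eff}}=242/245<1$. The right side of \eqref{eq:claim} is $10/9$.
\end{proposition}

In this example the multipliers favor the correct layer, but by too much. A correlation cannot detect such overshoot. To obtain an exact condition, give layer $\ell$ the weight $\pi_\ell=\beta_\ell/\Lambda$. Let $u$ and $v$ be the vectors $(\hat r_\ell)$ and $(a_\ell/\beta_\ell)$, each rescaled to have $\pi$-mean one.

\begin{proposition}[Exact gain]\label{prop:gain}
For every nonzero $\hat r\ge0$,
\[
\kappa_{\mathrm{eff}}=\frac{\big(1+\Cov_\pi(u,v)\big)^2}{1+\Var_\pi u}\le1+\Var_\pi v,
\]
and the upper bound is attained exactly when $u=v$. Moreover,
\[
\kappa_{\mathrm{eff}}>1\quad\Longleftrightarrow\quad\Cov_\pi(u,v)>\sqrt{1+\Var_\pi u}-1 .
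\]
\end{proposition}

This is the valid cosine formula of \citet[Theorem~2]{louyou}, rewritten in centered variables. It contains their optimal choice $\hat r_\ell\propto a_\ell/\beta_\ell$ and their Theorem~4, that a constant multiplier has $\kappa_{\mathrm{eff}}=1$. It also gives a true bound of the intended shape: if $\Cov_\pi(u,v)\ge\Var_\pi u$, then $\kappa_{\mathrm{eff}}\ge1+\Var_\pi u$.

\section{Discussion and conclusion}

The OrScale rate rests on two properties of the applied step: it is aligned with the sampled gradient, and its length is bounded. Both hold on every sample path, so the dependence between multiplier and noise needs no separate treatment. A gain over Muon needs more, namely enough covariance with the optimal multipliers to pay for the variance of the chosen ones.

\medskip\noindent\textbf{Limitations.}
The original proof was already elementary, and ours shortens it using standard tools. Like the original theorem, Theorem~\ref{thm:rate} excludes momentum and weight decay, and gives a vanishing $O(1/\sqrt T)$ bound under nonzero noise only when $b$ is at least of order $T$. Proposition~\ref{prop:floor} uses adversarial multipliers. Proposition~\ref{prop:false} concerns a mathematical claim and does not dispute the reported experiments.

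\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

If $\Delta=0$, then $\eta=0$ and the iterates stay at a minimizer, where $\Psi=0$. So let $\Delta>0$. The steps are bounded, so all expectations below are finite.

\medskip\noindent\textbf{Step 1 (one layer, one step).}
Fix $\ell$ and $t$ and drop them from the notation. For $G=U\Sigma V^\top$ we have $D=\hat r\,UV^\top$, so
\begin{equation}\label{eq:two}
\langle G,D\rangle=\hat r\tr\Sigma\ge r_{\min}\|G\|_*,\qquad
\|D\|_F=\hat r\sqrt{\rank G}\le r_{\max}\sqrt p .
\end{equation}
Therefore
\begin{align*}
\E\langle\nabla f,D\rangle=\E\langle G,D\rangle-\E\langle\xi,D\rangle
&\ge r_{\min}\,\E\|G\|_*-r_{\max}\sqrt p\;\E\|\xi\|_F\\
&\ge r_{\min}\,\E\|\nabla f\|_*-r_{\max}\sqrt p\;\sigma/\sqrt b .
\end{align*}
The first inequality is \eqref{eq:two} with Cauchy--Schwarz. The second is (A2) with Jensen's inequality: $\nabla f$ is the conditional mean of $G$, and $(\E\|\xi\|_F)^2\le\E\|\xi\|_F^2$.

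\medskip\noindent\textbf{Step 2 (sum).}
Sum (A1) along the $T$ steps and take expectations. Step~1 bounds the linear terms and \eqref{eq:two} bounds the quadratic terms, giving
\[
\Delta\ge\E\big[f(W_1)-f(W_{T+1})\big]
\ge\eta T\Big(r_{\min}\sqrt P\;\E\,\Psi(W_a)-r_{\max}S\Big)-\tfrac12\eta^2r_{\max}^2T\Lambda .
\]
The choice of $\eta$ makes $\tfrac12\eta^2r_{\max}^2T\Lambda=\Delta$. Hence
\[
\sqrt P\;\E\,\Psi(W_a)\le\frac{2\Delta}{\eta Tr_{\min}}+RS=R\Big(\sqrt{2\Delta\Lambda/T}+S\Big).
\]
This is \eqref{eq:rate}, and $(x+y)^2\le2x^2+2y^2$ gives \eqref{eq:squared}. \qed

\begin{remark}[Other directions]
The proof uses the form of $D$ only through the two bounds in \eqref{eq:two}. It therefore applies unchanged to $D=U\diag(d_i)V^\top$ with a separate sample-dependent $d_i\in[r_{\min},r_{\max}]$ for each singular direction.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:floor}}

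Take three $1\times1$ layers, so that $\Ortho$ is the sign function. Let
\[
f(W)=\tfrac12z^2,\qquad z=w_1+w_2+(R-1)w_3,\qquad W_1=(1,0,0).
\]
Then (A1) holds with $L_\ell=2+(R-1)^2$. Choose $1<\sigma<(R+1)/(2c)$ and $b=1$. Let the noise be $\pm(\sigma,-\sigma,0)$, with an independent fair sign at each step. Then (A2) holds with $S=2\sigma$. Use the multiplier $r_{\max}$ on a layer whose sampled gradient is negative, and $r_{\min}$ otherwise.

When $z=1$, the first two sampled gradients are $1-\sigma<0$ and $1+\sigma>0$ in some order, and the third is $R-1\ge0$. So $z$ changes by
\[
\eta\big(r_{\max}-r_{\min}-(R-1)r_{\min}\big)=0 .
\]
Thus $z=1$ at every step, and $\sqrt P\,\Psi(W_t)=R+1>cS$. \qed

\begin{remark}[Unbiasedness is needed]\label{rem:bias}
Take two scalar layers, $f=\frac12(w_1+w_2)^2$, $W_1=(1,0)$, $r_{\min}=r_{\max}=b=1$, and the constant error $\xi=(-5/4,0)$. Here $L_1=L_2=2$, $\Delta=1/2$ and $(\sigma_1,\sigma_2)=(5/4,0)$. The two coordinates move in opposite directions, so $w_1+w_2=1$ and $\Psi^2=2$ throughout. The right side of \eqref{eq:squared} is $4/T+25/16$, which is below $2$ for $T\ge10$.
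\end{remark}

\subsection{Proof of Proposition~\ref{prop:false}}

Take two scalar layers, exact gradients, and
\[
W_1=(2/3,\,4/3),\qquad f(W)=\tfrac12\|W-W_1+(3,4)\|_2^2 .
\]
At $W_1$ we have $(a_1,a_2)=(3,4)$ and $\beta=(1,1)$, and both polar factors $Q_\ell$ equal $1$. In the vision configuration of \citet[Algorithm~1]{louyou}, the multiplier is $\|W_\ell\|_F/(\|\lambda W_\ell+Q_\ell\|_F+10^{-6})$, clipped to $[0.5,1.5]$. At $\lambda=0$ the clip is inactive and $\hat r\propto(1,2)$. Hence $\nu_{\hat r}=1/9$, $\nu_{\sqrt\beta}=0$ and $\rho=1$, so the right side of \eqref{eq:claim} is $10/9$. However,
\[
\kappa_{\mathrm{eff}}=\frac{11^2/5}{7^2/2}=\frac{242}{245}.
\]
Since $\hat r$ is continuous in $\lambda$ and $\delta(\lambda)\to0$, the bound also fails for all small $\lambda>0$. \qed

\subsection{Proof of Proposition~\ref{prop:gain}}

By definition, $\Phi(\hat r)=\Lambda\,\E_\pi[\hat r\,a/\beta]^2/\E_\pi[\hat r^2]$. Dividing by $\Phi(\mathbf 1)=\Lambda\,\E_\pi[a/\beta]^2$ gives
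\[
\kappa_{\mathrm{eff}}=\frac{\E_\pi[uv]^2}{\E_\pi[u^2]}\le\E_\pi[v^2]
\]
by Cauchy--Schwarz. Since $u$ and $v$ have mean one, these are the stated expressions, and $u$ and $v$ are proportional exactly when they are equal. The criterion for $\kappa_{\mathrm{eff}}>1$ follows by taking square roots, as $\E_\pi[uv]\ge0$. \qed

\section{Comparison of proof structures}\label{app:compare}

Both proofs of Theorem~\ref{thm:rate} use the singular value decomposition, Cauchy--Schwarz, Jensen's inequality for the nuclear norm, smoothness and telescoping. The proof in Appendix~\ref{app:rate} needs nothing further.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Ingredient & \citet{louyou} & Appendix~\ref{app:rate}\\
\midrule
Von Neumann's trace inequality & Lemma 1(ii) & not used\\
Nuclear--Frobenius norm comparison & Lemma 2, (A3) & not used\\
Descent bound for the unscaled step & Lemma 2 & not used\\
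Cases on the sign of $\langle\nabla f,Q\rangle$ & Step 3 & not used\\
Bound on the negative part & Step 4 & not used\\
Noise estimates & two, then recombined & one\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
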